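\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage[parfill]{parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\DD}{\mathbf D}
\newcommand{\tran}{^{\mathsf T}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Tr}{Tr}

\title{One Fourier Dictionary Contains\\ Every Sparse Coding Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trained networks often solve sparse coding problems in far fewer steps than ISTA or FISTA. Moreau and Bruna asked which dictionaries allow this, and proposed Fourier dictionaries as the adversarial case.

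We prove that the dictionary of $N$ spikes and $N$ Walsh--Fourier waves is a worst case. The Lasso for any dictionary embeds in the Lasso for this one, through an affine map on the inputs and two ReLU layers on the outputs. Convergence rates are preserved up to polylogarithmic factors, so any acceleration on this dictionary transfers to all others. The embedding has polynomial size for sparse dictionaries. For dense ones it has quasi-polynomial size and uses a recent theorem on unitary synthesis. We then locate a phase transition. When the codes have at most $\sqrt N/4$ nonzero entries, $K$ layers of LISTA reduce the error by a factor of order $4^K$. When they have $N^{1/2+\delta}$ nonzero entries, no network or parallel algorithm of quasi-polynomial size improves the exponent in FISTA's $1/K^2$ rate, unless every polynomial-size Boolean circuit can be reduced to depth $n^{\varepsilon}$ for all $\varepsilon>0$.
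\end{abstract}

\section{Introduction}

Sparse representations are a standard tool in statistics and signal processing. The usual way to compute them is the Lasso \citep{tib}: for a dictionary $D\in\R^{n\times m}$ and an input $x\in\R^n$, find
\begin{equation}\label{eq:lasso}
z^*(x)\in\arg\min_z F_x(z),\qquad F_x(z)=\tfrac12\|x-Dz\|^2+\lambda\|z\|_1 .
\end{equation}
Write $\gap_x(z)=F_x(z)-\min F_x$. After $K$ steps from $z_0$, FISTA has gap at most $2\|D\|^2\|z^*-z_0\|^2/K^2$ \citep{beck}. This rate is optimal for smooth objectives that are accessed through an oracle \citep{ny}, even with parallel queries \citep{dg}. Those lower bounds do not apply when one known dictionary serves many inputs. In that setting \citet{gl} trained the weights of unrolled ISTA, and the resulting network, LISTA, needed many fewer steps.

\citet{mb} asked which dictionaries permit such gains. They related acceleration to an approximate diagonalization of the Gram matrix in a basis that nearly preserves the $\ell_1$ norm. They predicted that Fourier dictionaries, for which the diagonalizing basis distorts this norm the most, resist acceleration. Their evidence was an upper bound that degrades and an experiment in which training stops helping. This leaves open whether the obstacle belongs to the dictionary or to the architecture. A Fourier dictionary is a tight frame with a fast transform and a large symmetry group, and another method might exploit these properties.

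Later theory has mostly concerned favorable inputs or specific architectures. \citet{chen} prove linear convergence of LISTA to a planted vector whose sparsity is below the inverse coherence. \citet{ablin} show that the deep layers of a convergent LISTA network reduce to ISTA steps. In complexity theory, linear programming is P-complete, even approximately \citep{dlr,serna}, but these reductions build the matrix from the instance and give no sharp rate. Closest in spirit to our work, \citet{kz} show that several structured classes of linear systems are as hard as general ones. There too the matrix depends on the instance. We know of no completeness theorem for a single classical dictionary.

We prove one for the union of spikes and waves,
\[
\DD_N=[\,I,\;H_N\,],\qquad H_N(p,q)=N^{-1/2}(-1)^{p\cdot q},\quad p,q\in\F_2^{\log_2N},
\]
where $N$ is a power of four and $H_N$ is the Fourier transform of the binary cube. Its atoms have unit norm and coherence $N^{-1/2}$, and $\|\DD_N\|^2=2$. Theorem~\ref{thm:main} shows that any other dictionary can be written into a fixed offset of the input of $\DD_N$, with almost no loss in the convergence rate. The proof is built from Dirac combs, the extremal signals of the uncertainty principle \citep{ds,dh}. We use them first to let the input impose an interval constraint on each coefficient, and then to turn these constraints into the gates and wires of a linear circuit. As a consequence, adaptive acceleration on $\DD_N$ stops at sparsity about $\sqrt N$, under a weak assumption on parallel computation.

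Section~\ref{sec:embed} presents the embedding and Section~\ref{sec:phase} the phase transition. The longer proofs are in the appendices.

\section{Embedding Sparse Coding in a Fourier Dictionary}\label{sec:embed}

\subsection{Sparse Unitary Factorizations and Box Problems}

A trained network can learn its starting point, so we measure a data set by its spread. A set $\X$ of inputs has \emph{radius} $R$ if there are $x_0,z_0$ such that each $x\in\X$ has a minimizer $z^*$ with
\[
\|x-x_0\|\le R,\qquad\|z^*-z_0\|\le R .
\]
It also has \emph{sparsity} $\nu$ if these minimizers can be chosen with at most $\nu$ nonzero entries. On $\DD_N$, FISTA has gap at most $4R^2/K^2$ on such a set. We fix $\delta>0$ throughout, and implied constants may depend on it.

We write $h_p$ for the columns of $H_N$. This matrix is symmetric and orthogonal, and $H_N\otimes H_{N'}=H_{NN'}$. A \emph{stage} of width $W$ is a $W\times W$ matrix
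\[
\Pi'\,\mathrm{diag}(G_1,\dots,G_{W/4})\,\Pi,\qquad G_i\in\{I_4,H_4\},
\]
where $\Pi$ is a permutation and $\Pi'$ a signed permutation. A \emph{butterfly block} of depth $L$ and width $W$ is a submatrix of a product of $L$ stages.

Taking a submatrix amounts to feeding zeros to some inputs and ignoring some outputs. Butterfly blocks are therefore closed under zero padding, direct sums and products. Widths add, and depths add for products. The average of four blocks of depth $L$ and width $W$ is a block of depth $L+2$ and width $4W$: conjugate the direct sum of the four circuits by $H_4\otimes I$ \citep[as in][]{cw}. The matrices $H_{4^j}$ and $2^{-j}I$ are blocks of depth $j$.

Our intermediate object is the \emph{box problem} for an orthogonal matrix $U$:
\begin{equation}\label{eq:box}
\text{minimize }\ \tfrac12\|Uu-v-b\|^2\quad\text{over }u\in\mathcal B,\ v\in\mathcal B' .
\end{equation}
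Here $\mathcal B,\mathcal B'$ are fixed products of compact intervals, which may be single points, and the input $b$ ranges over a bounded set. Gap and radius are defined as for the Lasso.

One problem \emph{embeds} in another with \emph{loss} $\Lambda$ if there are an affine map on inputs and a decoder $\pi$ with two properties. The affine map multiplies radii by at most $\sqrt\Lambda$. The decoder does not depend on the input, maps feasible points of the second problem to feasible points of the first, and satisfies $\gap(\pi(y))\le\Lambda\gap(y)$. Embeddings compose, and losses multiply.

\subsection{Non-asymptotic Analysis}

We first show that the input of a Lasso can impose box constraints.

\begin{proposition}\label{prop:control}
Let $U$ be a $d\times d$ orthogonal matrix and $t\ge16d$ a power of four. For all large enough $\lambda$, a given box problem for $U$ embeds with loss $O(1)$ in the Lasso for $D=[\,I,\ H_t\otimes H_t\otimes U\,]$. The decoder has two ReLU layers, and the embedded inputs have sparsity $2dt$.
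\end{proposition}

\begin{proof}
After a translation and a change of sign, the problem is to minimize $\frac12r^2$, where
\[
r=\|v+Uv'-b\|,\qquad |v_a|\le M_a,\quad|v'_a|\le M'_a .
\]
Let $t=2^j$ and $\varphi(p)=t^{-1/2}(-1)^{p_1+p_3p_4+\dots+p_{j-1}p_j}$. This unit vector satisfies $\varphi\perp h_0$ and $\|H_t\varphi\|_\infty=2/\sqrt t$. Hence the $3d$ vectors
\[
w_a=h_0\otimes e_0\otimes e_a,\qquad c_a=\varphi\otimes e_0\otimes e_a,\qquad c'_a=h_0\otimes H_t\varphi\otimes Ue_a
\]
are orthonormal.

\emph{The input.} The atoms are the spikes $e_p\otimes e_q\otimes e_a$ and the waves $h_p\otimes h_q\otimes Ue_a$. \emph{Select} the spikes with $q=0$, giving them the sign of $\varphi(p)$, and the waves with $p=0$, giving them the sign of $\varphi(q)$. Put $g=\sqrt t\sum_a(c_a+c_a')$. The inner product of $g$ with a selected atom equals the sign of that atom. With any other atom it is at most $2\sqrt{d/t}\le\frac12$ in absolute value, because the entries of $U\mathbf 1$ and $U\tran\mathbf 1$ are at most $\sqrt d$ in absolute value. Take
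\[
x=\bar x+\lambda g,\qquad\bar x=\sum_a\big(b_aw_a+M_ac_a+M'_ac'_a\big).
\]
Up to an additive constant, which we drop,
\[
F_x(z)=\tfrac12\|\bar x-Dz\|^2+\lambda\big(\|z\|_1-\langle D\tran g,z\rangle\big).
\]
Let $\bar z$ keep the selected coefficients of $z$ that have the assigned sign, and vanish elsewhere. The second term is at least $\frac\lambda2\|z-\bar z\|_1$, and it is zero when $z=\bar z$.

\emph{Lower bound.} Let $\bar z_a,\bar z'_a\in\R^t$ be the coefficients of the selected spikes and waves with last index $a$. Put $\tau_a=\langle\bar z_a,h_0\rangle$ and $\rho_a=\langle\bar z_a,\varphi\rangle$, and define $\tau',\rho'$ in the same way. The signs give $\rho_a=\|\bar z_a\|_1/\sqrt t\ge|\tau_a|$. The decoder returns the projections $v,v'$ of $\tau,\tau'$ on the two boxes. Thus $|\tau_a-v_a|\le|\rho_a-M_a|$, and likewise with primes. Bessel's inequality gives
\[
\|\bar x-D\bar z\|^2\ \ge\ \|\tau+U\tau'-b\|^2+\|\rho-M\|^2+\|\rho'-M'\|^2\ \ge\ r^2/3 .
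\]
The atoms have unit norm, so $\|\bar x-Dz\|\ge r/\sqrt3-\|z-\bar z\|_1$. Therefore
\[
F_x(z)\ \ge\ \frac{r^2}6+\Big(\frac\lambda2-\frac r{\sqrt3}\Big)\|z-\bar z\|_1\ \ge\ \frac{r^2}6
\]
as soon as $\lambda\ge2\sup r$. This supremum, over the boxes and the inputs, is finite.

\emph{Upper bound.} Given a feasible $(v,v')$, let $\xi=b-v-Uv'$ and set
\[
\tau=v+\tfrac13\xi,\quad\rho=M+\tfrac13|\xi|,\qquad\tau'=v'+\tfrac13U\tran\xi,\quad\rho'=M'+\tfrac13|U\tran\xi| .
\]
The coefficients $\tau_ah_0+\rho_a\varphi$ and $\tau'_ah_0+\rho'_a\varphi$ have the assigned signs, and their cost is exactly $\|\xi\|^2/6$. So this map sends minimizers to minimizers, and $\gap(\pi(z))\le3\gap_x(z)$. The map is $O(1)$-Lipschitz in $(b,v,v')$ and $b\mapsto x$ is an isometry, which gives the radius bound. Only the $2dt$ selected atoms are used.
\end{proof}

Next we show that box constraints in time and frequency can describe any linear circuit. We arrange a signal as a matrix, with one row per gate and one column per wire.

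\begin{proposition}\label{prop:wire}
Let $U=U_L\cdots U_1$ be a product of stages of width $W$. Every box problem for $U$ embeds, with loss $O(L)$ and a linear decoder, in a box problem for $H_t\otimes H_t$, where $t=O((LW)^8)$ is a power of four.
\end{proposition}

\begin{proof}
The \emph{wires} are the coordinates of vectors $y_0,\dots,y_L\in\R^W$. Stage $i$ consists of \emph{gates}, each reading four wires of $y_{i-1}$ and writing four wires of $y_i$. The matrix $G$ of a gate is $I_4$ or $H_4$, up to the signs of its rows. The vectors $k_i=\mathbf 1-2e_i$ form an orthogonal basis of $\R^4$, and both $k_i$ and $Gk_i$ have entries $\pm1$. The four patterns $\sigma_i=(k_i,-Gk_i)\in\{\pm1\}^8$ satisfy
\begin{equation}\label{eq:gate}
\sum_{i=1}^4\big\langle\sigma_i,(y_{\rm in},y_{\rm out})\big\rangle^2=4\|Gy_{\rm in}-y_{\rm out}\|^2 .
\end{equation}
Give the gates distinct labels in $\F_2^{\log_2t}$. Label the wires in the same space so that any nine or fewer labels are linearly independent. A greedy choice works when $t>((L+1)W)^8$.

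Write $H=H_t$. The variables of the new problem are $t\times t$ matrices $P,Q$. Let $\mathcal E(b)$ have entry $b_j$ at $(a,j)$ when gate $a$ writes the output wire $j$, and be zero elsewhere. With input $H\mathcal E(b)$, the cost is
\[
\tfrac12\|HPH-Q-H\mathcal E(b)\|_F^2=\tfrac12\|X-Y\|_F^2,\qquad X=PH,\quad Y=HQ+\mathcal E(b).
\]
We now specify the boxes. Entries not mentioned lie in $[-M,M]$ for a large $M$.

\emph{Columns.} Column $j$ of $Q$ is zero if $j$ is not a wire label. If the wire $j$ joins gates $a$ and $a'$, we require $Q(p,j)=0$ whenever $H(p,a)\ne H(p,a')$. This forces $Y(a,j)=Y(a',j)$. If $j$ is an input or output wire, with gate $a$ and interval $I_j$ in \eqref{eq:box}, we require $Q(p,j)\in H(p,a)I_j$ for all $p$. Then $(HQ)(a,j)$ is an average of points of $I_j$. These averages are the decoded $u$ and $v$. In this way $Y$ assigns one value to each wire, with $y_0=u$ and $y_L=v+b$.

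\emph{Rows.} For a gate $a$ with wires $j_1,\dots,j_8$, we require $P(a,q)=0$ whenever
\[
\big((-1)^{j_1\cdot q},\dots,(-1)^{j_8\cdot q}\big)\in\{\sigma_1,\dots,\sigma_4\}.
\]
For $T\subset\{1,\dots,8\}$ write $j_T=\sum_{l\in T}j_l$ and $\sigma(T)=\prod_{l\in T}\sigma(l)$. Averaging $P(a,q)=(XH)(a,q)$ over the $q$ with pattern $\sigma_i$ gives
\begin{equation}\label{eq:row}
\sum_T\sigma_i(T)\,X(a,j_T)=0,\qquad i=1,\dots,4 .
\end{equation}
Conversely, a row of $X$ that is supported on the $j_T$ and satisfies \eqref{eq:row} meets the requirement.

\emph{The cost.} The four equations \eqref{eq:row} have orthogonal coefficient vectors of squared norm $256$. The indices $j_T$ are distinct, and $j_T$ is not a wire label unless $|T|=1$. So $Y(a,j_T)=0$ for $|T|\neq1$. By \eqref{eq:gate}, the squared distance from $(Y(a,j_T))_T$ to the solutions of \eqref{eq:row} is exactly $\|Gy_{\rm in}-y_{\rm out}\|^2/64$. Summing over the gates,
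\begin{equation}\label{eq:chain}
\|X-Y\|_F^2\ \ge\ \frac1{64}\sum_{i=1}^L\|U_iy_{i-1}-y_i\|^2\ \ge\ \frac1{64L}\|Uu-v-b\|^2 .
\end{equation}
Both inequalities can be attained for any feasible $(u,v)$. Take
\[
y_i=U_i\cdots U_1\Big(u+\frac iL\,U\tran(v+b-Uu)\Big).
\]
Let $Y$ hold these values at the gate--wire incidences and be zero elsewhere. In each gate row, let $X$ be the orthogonal projection of $Y$ on the solutions of \eqref{eq:row} supported on the $j_T$, and let its other rows vanish. The resulting $(P,Q)$ is feasible for large $M$, and it is a linear function of $(b,u,v)$ of norm $O(\sqrt L)$. This gives the gap bound and the radius bound.
\end{proof}

It remains to write a Lasso as a box problem and to factor its dictionary into stages. This is done in Appendix~\ref{app:proofs}, and gives our main result.

\begin{theorem}\label{thm:main}
Let $D\in\R^{n\times m}$ with $\|D\|\le1$, let $\lambda>0$, and let $\X$ have radius $R$. Let $0<\varepsilon\le\frac12$ and $\Gamma=\max(n,m,1/\varepsilon)$. There are $N,\lambda',\Lambda$, an affine map $E:\R^n\to\R^N$, and a network $\pi:\R^{2N}\to\R^m$ with two ReLU layers of width $O(N)$, with the following properties. For the Lasso with parameters $(\DD_N,\lambda')$, the set $E(\X)$ has radius $\sqrt\Lambda R$ and sparsity $N^{1/2+\delta}$, and
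\begin{equation}\label{eq:main}
\gap_x(\pi(y))\ \le\ \Lambda\,\gap_{E(x)}(y)+\varepsilon R^2\qquad\text{for all }x\in\X,\ y\in\R^{2N}.
\end{equation}
\begin{enumerate}
\item[(a)] If $D$ has at most $\Delta$ nonzero entries in each row and column, one can take $N=\Gamma^{O(1)}$ and $\Lambda=O(\Delta^2\log\Gamma)$.
\item[(b)] For every $D$, one can take both $\log N$ and $\Lambda$ polynomial in $\log\Gamma$.
\end{enumerate}
\end{theorem}

\textbf{Remarks.} Part (b) uses the unitary synthesis theorem of \citet{openai}, a recent preprint, which we state as Theorem~\ref{thm:synth}. Part (a) and Section~\ref{sec:phase} do not depend on it. The embedded problem keeps the fixed dictionary $\DD_N$, and all the information about $D$ is in the input.

Composing a network with $E$ and $\pi$ gives the following consequence.

\begin{corollary}\label{cor:transfer}
Suppose that on $\DD_N$, for every regularization and every distribution on a set of radius $R$ and sparsity $N^{1/2+\delta}$, some $K$-layer network has mean gap at most $\psi(K,N)R^2$. Then for every $D$ with $\|D\|\le1$ and every distribution on a set of radius $R$, one of these networks, followed by two more layers, has mean gap at most $(\Lambda^2\psi(K,N)+\varepsilon)R^2$. Here $N$ and $\Lambda$ are those of Theorem~\ref{thm:main}.
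\end{corollary}

For example, a rate $K^{-3}$ on $\DD_N$ would give the rate $K^{-3}$ on every dictionary, up to polylogarithmic factors and with wider layers.

\subsection{Interpretation}

\subsubsection{The Gram matrix}

The adversarial dictionaries of \citet{mb} consist of rows of a Fourier matrix, and $\DD_N$ has this form over the binary cube. Split $p=(p',p'')$ into halves and let $\beta(p)=p'\cdot p''$. Multiply the atoms by the signs $(-1)^\beta$ and exchange the two halves of each wave index. The off-diagonal block of the Gram matrix becomes $N^{-1/2}(-1)^{\beta(p+q)}$. The Gram matrix is then a convolution on $\F_2^{1+\log_2N}$, with eigenvalue $1+(-1)^{\xi_0+\beta(\xi)}$ at the frequency $(\xi_0,\xi)$. Up to a rotation of the input, the dictionary is thus $\sqrt2$ times the rows of $H_{2N}$ with $\xi_0=\beta(\xi)$. The basis $H_{2N}$ has the largest possible $\ell_1$ distortion, which is the situation their analysis singled out.

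\subsubsection{The ordinary discrete Fourier transform}

The embedding extends to an explicit set of rows of the cyclic DFT. We identify a set of Fourier rows with the projection on their span.

\begin{proposition}\label{prop:cyclic}
Let $P$ project $\R^{2^r}$ on the Walsh frequencies in $\Omega\subset\F_2^r$. Let $Q\ge3$ be odd, and let $P'$ project $\R^{Q^r}$ on the cyclic frequencies
\[
\sum_{i=1}^rk_iQ^{i-1},\qquad|k_i|<Q/2,\quad(k_i\bmod2)_{i\le r}\in\Omega .
\]
Let $F$ and $F'$ be the Lasso costs for $(P,\lambda)$ and $(P',\lambda(2/Q)^{r/2})$. If $\theta=r\log Q/Q$ is small enough, there are matrices $J,E$ with $\|J\|\le1$ and $\|E\|\le2$ such that, for all $x$ in the range of $P$ and all $z'$,
\[
F_x(J\tran z')\le F'_{Ex}(z'),\qquad F'_{Ex}(Jz^*)\le F_x(z^*)+O(\theta)\|x\|^2 .
\]
\end{proposition}

Here $Jz^*$ is only an approximate minimizer. Corollary~\ref{cor:transfer} therefore extends to this partial DFT for guarantees that hold against any comparison point, as FISTA's does. The logarithm of the dimension then also depends logarithmically on the size of the input.

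\section{A Phase Transition for Adaptive Acceleration}\label{sec:phase}

\subsection{Below the square root}

Very sparse codes allow exponential acceleration. The argument is that of \citet{chen}, applied to the Lasso minimizer.

\begin{proposition}\label{prop:easy}
On $\DD_N$, let $\X$ have radius $R$ and sparsity $\nu\le\sqrt N/4$. For every $K\ge1$, a $K$-layer LISTA network with a fixed starting point has gap at most $8R^24^{-K}$ on $\X$.
\end{proposition}

\begin{proof}
Write $D=\DD_N$ and $\mu=N^{-1/2}$. Start from one of the sparse minimizers, $z_0$. Let $z_{k+1}$ be the soft thresholding of $z_k+D\tran(x-Dz_k)$ at level $\lambda+\theta_k$, where $\theta_k=2^{1-k}\mu\sqrt{2\nu}R$. The thresholded vector equals
\[
z^*+D\tran(x-Dz^*)+(I-D\tran D)(z_k-z^*),
\]
and its second term lies in $\lambda\,\partial\|z^*\|_1$. Suppose $\mu\|z_k-z^*\|_1\le\theta_k$, which holds for $k=0$. Then the third term has entries at most $\theta_k$. So $z_{k+1}$ vanishes off the support of $z^*$, has no entry of the wrong sign, and satisfies $\|z_{k+1}-z^*\|_\infty\le2\theta_k$. Since $2\nu\mu\le\frac12$, the supposition holds for $k+1$. By the sign conditions, $\gap_x(z_K)=\frac12\|D(z_K-z^*)\|^2\le4\nu\theta_{K-1}^2\le8R^24^{-K}$.
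\end{proof}

\subsection{Above the square root}

With slightly denser codes, solving the Lasso on $\DD_N$ to accuracy $1/K^2$ carries out any computation of depth nearly $K$. Boolean circuits have fan-in two, and their size counts inputs and gates.

\begin{theorem}\label{thm:circuit}
Let the Boolean function $f$ have a circuit of size $S$ and depth $T\ge1$. There are $N=2^{O(\log^2S)}$, $\lambda$, $R$, and inputs $x(s)$ for $\DD_N$ forming a set of radius $R$ and sparsity $N^{1/2+\delta}$, such that $f(s)$ can be read from any $z$ with
\[
\gap_{x(s)}(z)\le R^2/K_0^2,\qquad\text{where }K_0=O(T\log^4S).
\]
The entries of $x(s)$ are fixed-point numbers with $O(\log N)$ bits. Computing $x(s)$ and reading $f(s)$ take circuits of polynomial size and logarithmic depth in $N$ and the bit length of $z$.
\end{theorem}

An \emph{encoder} is a Boolean circuit that reads $x$ and writes $z$ in fixed-point notation. It may depend arbitrarily on $\lambda$ and on the input distribution, so training is unrestricted. A $K$-layer ReLU or soft-thresholding network with $V$ weights, each at most $2^V$ in absolute value, can be evaluated to exponential precision by an encoder of size $\mathrm{poly}(V,N)$ and depth $O(K\log(VN))$. This covers LISTA, LFISTA and FacNet at any width. An encoder may also solve an input-dependent linear system in each step, at a polylogarithmic cost in depth \citep{csanky}.

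Call an exponent $\alpha$ \emph{attainable} if there is a constant $c$ with the following property. For all $N,\lambda,K$, and every distribution on inputs of $\DD_N$ with $N$-bit entries, radius $R$ and sparsity $N^{1/2+\delta}$, some encoder has
\[
\text{size}\le2^\Lambda,\qquad\text{depth}\le\Lambda K,\qquad\text{mean gap}\le\Lambda R^2/K^\alpha,\qquad\text{where }\Lambda=c\log^c(NK).
\]
FISTA shows that $\alpha=2$ is attainable.

\begin{corollary}\label{cor:collapse}
Suppose some $\alpha>2$ is attainable. Then for every $\varepsilon>0$, every circuit of size $S$ and depth $T$ is equivalent to one of size $2^{\mathrm{polylog}\,S}$ and depth $T^\varepsilon\,\mathrm{polylog}\,S$. In particular, every language in $\mathrm{P/poly}$ has quasi-polynomial circuits of depth $O(n^\varepsilon)$ for every $\varepsilon>0$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:circuit}, and choose $K=K_0^{2/\alpha}\,\mathrm{polylog}\,S$ so that $\Lambda/K^\alpha\le1/(4K_0^2)$. By Markov's inequality, for every distribution of $s$ some circuit of size $2^{\mathrm{polylog}\,S}$ and depth $T^{2/\alpha}\,\mathrm{polylog}\,S$ computes $f(s)$ with probability at least $3/4$. By the minimax theorem, a random circuit with these bounds succeeds with probability at least $3/4$ on each $s$. By Hoeffding's inequality and a union bound, some majority of $O(S)$ such circuits is correct on all $s$. The majority adds depth $O(\log S)$. Now repeat the whole transformation $j$ times, where $(2/\alpha)^j\le\varepsilon$.
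\end{proof}

This last iteration follows \citet{hhl}. The conclusion would make every polynomial-time computation highly parallel, including the iteration of any hash function, and it is widely believed to be false. If it is false, the best rate on $\DD_N$ changes from exponential to $K^{-2}$ between the sparsities $\sqrt N/4$ and $N^{1/2+\delta}$.

\section{Conclusions}

The spikes and Walsh waves form a complete dictionary for sparse coding: a faster method for it is a faster method for every dictionary. This gives an architecture-independent form to the prediction of \citet{mb}. It also shows that optimal coherence between two bases and perfect frame conditioning do not improve the worst-case exponent once the codes are dense enough to contain many Dirac combs.

The results have limits. Corollary~\ref{cor:collapse} is conditional. The hard inputs are constructed and share a large offset, so it matters that the radius is measured from a learned starting point. They do not exclude large gains on natural data, nor rates with polynomial factors of the dimension. Finally, we do not treat randomly chosen frequencies or Gaussian dictionaries, where our comb construction is unavailable. Whether these admit an exponent larger than two on all inputs remains open.

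\appendix

\section{Boolean Circuits as Box Problems}

The multilinear encoding below is the one used in interactive proofs \citep{lfkn,gkr}. The use of rank-one matrices was suggested by the short code test \citep{bks}. Storing all the steps of a computation in one vector follows \citet{hhl}.

\begin{proposition}\label{prop:circuit}
Let $f$ have a circuit of size $S$ and depth $T\ge1$. There are $\ell=O(T\log^2S)$, a box problem whose matrix is a product of $O(\log^2S)$ stages of width $2^{O(\log^2S)}$, inputs $b(s)$ forming a set of radius $O(\sqrt\ell)$, and an index $j$, with the following property. At every feasible point with gap at most $2^{-27}/\ell$, we have $u_j>\frac12$ if and only if $f(s)=1$. Each entry of $b(s)$ is zero, or a fixed power of two with a sign that is an affine function of $s$ over $\F_2$.
\end{proposition}

\begin{proof}
Let $\F\cong\F_2^k$ be the field with $q=2^k$ elements, where the even integer $k$ is chosen below. Let $\Tr:\F\to\F_2$ be its trace. All probability spaces are uniform, and their cardinalities are powers of four.

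\textbf{Tables and views.} A \emph{test} is a random function of $s$ with values $\pm1$. Two tests are $\varepsilon$-close if their laws, as laws on functions, are within $\varepsilon$ in total variation. For a random map $h_\omega$ from the inputs $s$ to $\F_2^d$, with $d$ even, let $[h]$ be the test $(-1)^{y\cdot h_\omega(s)}$ with $y$ uniform.

A \emph{table} for $h$ is a real array $p_\omega(a)$, $a\in\F_2^d$, with norm $\|p\|^2=\E_\omega\sum_ap_\omega(a)^2$. The true table $p^s_\omega(a)=\mathbf 1\{a=h_\omega(s)\}$ has norm one. A \emph{view} consists of a test $g$ and a linear map $V$, from tables to the $L^2$ space of the test, such that $Vp^s=g(s)$ for all $s$. We require $V/2$ to be a butterfly block in the natural orthonormal coordinates, so $\|V\|\le2$. The \emph{score} of the view is $\langle Vp,g(s)\rangle$.

A \emph{link} is a table with four views whose scores satisfy
\begin{equation}\label{eq:link}
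\mathrm{score}_4\ \ge\ \mathrm{score}_1+\mathrm{score}_2-\mathrm{score}_3\qquad\text{for all }p\ge0\text{ and all }s .
\end{equation}
It \emph{leads from $g$ to $g'$} if its first three tests are $2/q$-close to $g$ and its fourth is $2/q$-close to $g'$. We use two kinds of links.

\textbf{Recoding links.} The Fourier transform $\sum_a(-1)^{y\cdot a}p_\omega(a)$ is a view with test $[h]$ and score $\E_\omega p_\omega(h_\omega(s))$. Use it for the first three views. Let $\gamma_\omega:\F_2^d\to\F_2^{d'}$ be at most four-to-one, with $d'$ even. Summing $p_\omega$ over the fibers of $\gamma_\omega$ and then transforming gives a view with test $[\gamma(h)]$. Its score is at least that of the first view because $p\ge0$, so \eqref{eq:link} holds. Any map $\gamma$ is the injection $a\mapsto(\gamma(a),a)$ followed by deletions of two bits at a time. Hence $O(k)$ links lead from $[h]$ to $[\gamma(h)]$, for any random map $\gamma$ between spaces of $O(k)$ bits.

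\textbf{Parity links.} Let $\Theta$ be a random map from the inputs to $\F^{2\times2}$. Let $u,v,u',v'$ be uniform in $\F^2$, independent of each other and of $\Theta$. We construct a link that leads to $[\Theta]$, both from $[\Theta v]$ and from $[u\tran\Theta v]$. Its table is for
\[
h=\big(u\tran\Theta v,\ \Tr({u'}\tran\Theta v),\ \Tr(u\tran\Theta v')\big)\in\F\times\F_2\times\F_2 .
\]
For $i,j\in\{0,1\}$, the view $(i,j)$ is $\sum_a(-1)^{\Tr(ta_1)+ia_2+ja_3}p_\omega(a)$ with $t$ uniform in $\F$. For each $\omega$, this is twice a submatrix of $H_{4q}$. Averaging over $t$ shows that the four scores satisfy
\[
\mathrm{score}_{11}-\mathrm{score}_{10}-\mathrm{score}_{01}+\mathrm{score}_{00}=4\,\E_\omega\,p_\omega\big(h_\omega(s)+(0,1,1)\big)\ge0,
\]
which is \eqref{eq:link}. The test of the view $(i,j)$ is $(-1)^{\Tr\langle Z_{ij},\Theta\rangle}$, where
\[
Z_{ij}=t\,uv\tran+i\,u'v\tran+j\,u{v'}\tran .
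\]
The matrices $Z_{10}$ and $Z_{01}$ have the law of $uv\tran$, which gives the test $[\Theta v]$. The matrix $Z_{00}$ gives the test $[u\tran\Theta v]$. These two tests are $1/q$-close, since their laws agree given $t\neq0$. Finally,
\[
Z_{11}=\begin{pmatrix}u&u'\end{pmatrix}\begin{pmatrix}t&1\\1&0\end{pmatrix}\begin{pmatrix}v&v'\end{pmatrix}\tran
\]
is uniform given that $v,v'$ are linearly independent. This event has probability at least $1-2/q$, so the last test is $2/q$-close to $[\Theta]$.

\textbf{One level of the circuit.} For $\sigma\in\F^{\{0,1\}^r}$ and $X\in(\F^2)^r$, let $\sigma\langle X\rangle=\sum_i\sigma_i\prod_jX_j(i_j)$ be the associated multilinear form. Below, $X,Y,X',Y',Z$ are independent and uniform. Let $\sigma$ depend on $s$, and let $\sigma'_i=\sum_{a,b}M_{iab}\sigma_a\sigma_b$, where $\sigma'$ has $2^r$ entries or a single entry. We claim that $O(rk)$ links lead from $[\sigma\langle X\rangle]$ to $[\sigma'\langle Z\rangle]$.

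First consider
\[
h_j=\big(\sigma\langle X\rangle,\ \sigma\langle Y_1,\dots,Y_j,X_{j+1},\dots,X_r\rangle\big).
\]
The test $[h_0]$ has the law of $[\sigma\langle X\rangle]$. We have $h_{j-1}=\Theta X_j$ for a $2\times2$ matrix $\Theta$ independent of $X_j$ and $Y_j$, and $h_j=((\Theta X_j)_1,(\Theta Y_j)_2)$. So one parity link and $O(k)$ recoding links lead from $[h_{j-1}]$ to $[h_j]$.

Next, recode $h_r=(\sigma\langle X\rangle,\sigma\langle Y\rangle)$ into the multilinear form
\[
M\langle Z,X',Y'\rangle\,\sigma\langle X\rangle\,\sigma\langle Y\rangle .
\]
As a function of any two of its vector arguments $u,v$, a multilinear form equals $u\tran\Theta v$. One parity link and $O(k)$ recoding links replace it by the sum of the diagonal entries of $\Theta$, which is multilinear in the other arguments. Doing this for all pairs $(X'_j,X_j)$ and $(Y'_j,Y_j)$ yields $\sigma'\langle Z\rangle$. This proves the claim.

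\textbf{The chain.} Take $r=\lceil\log_2(S+1)\rceil$. Let $\sigma^i$ list the constant $1$ and the values of the nodes of depth at most $i$, with zeros elsewhere. Every binary gate has degree at most two over $\F_2$. So each entry of $\sigma^{i+1}$ is a quadratic form in $\sigma^i$, and $f(s)$ is a quadratic form in $\sigma^T$. We obtain a chain of $\ell=O(Trk)$ links, with tables $p_1,\dots,p_\ell$ of size $q^{O(r)}$.

We add identity recodings so that $\ell$ is a power of four, the first table is for $\sigma^0\langle X\rangle$, and the last is for the deterministic map $s\mapsto f(s)\in\F$. Since $T\le S$, we can choose $k=O(\log S)$ with $\sqrt q\ge2^{14}\ell$.

Consecutive links are tied by linear equations. Given $\varepsilon$-close tests $g,g'$, refine their probability spaces to a common cardinality. Pair their points so that the two functions agree, except on a fraction $\varepsilon$ of the pairs. Let $J,J'$ be the restrictions to the agreeing pairs. They are butterfly blocks, they satisfy $Jg(s)=J'g'(s)$, and by Cauchy--Schwarz
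\begin{equation}\label{eq:tie}
|\langle\phi,g(s)\rangle-\langle\phi',g'(s)\rangle|\le\|J\phi-J'\phi'\|+\sqrt\varepsilon\,(\|\phi\|+\|\phi'\|).
\end{equation}
Impose $JVp_i=J'V'p_{i-1}$ between each of the first three views $V$ of link $i$ and the fourth view $V'$ of link $i-1$, with $\varepsilon=4/q$. Also require the first view of $p_1$ to equal its true value, whose signs are affine in $s$. Write all these equations as $Cp=c(s)$. The true tables satisfy them.

The last score is $p_\ell(f(s))$. Summing \eqref{eq:link} and \eqref{eq:tie} along the chain, and applying Cauchy--Schwarz, gives
\begin{equation}\label{eq:sound}
p_\ell(f(s))\ \ge\ 1-\sqrt{3\ell}\,\|Cp-c(s)\|-24\sqrt{\ell/q}\,\|p\|\qquad\text{for all }p\ge0 .
\end{equation}

\textbf{The objective.} Let $\rho=2^{-6}/\sqrt\ell$ and
\[
\Phi(p)=\|Cp-c(s)\|^2+\rho^2\|p_\ell\|^2+\frac{\rho^2}{64\ell}\|p\|^2 .
\]
The true tables give $\Phi=\frac{65}{64}\rho^2$. Suppose that $p\ge0$ and $\Phi(p)\le\frac{69}{64}\rho^2$. Then
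\[
\|Cp-c(s)\|\le1.04\rho,\qquad\|p\|\le9\sqrt\ell,\qquad\|p_\ell\|\le1.04 .
\]
By \eqref{eq:sound}, $p_\ell(f(s))\ge0.95$, so every other entry of $p_\ell$ is below $\frac12$. Thus $p_\ell(1)>\frac12$ exactly when $f(s)=1$.

Write $\Phi(p)=\|Ap-(c(s),0,0)\|^2$. The matrix $A$ is a sum of nine zero-padded terms: six for the ties, one for the first view and two for the penalties. Half of each term is a direct sum of butterfly blocks of depth $O(rk)$. Averaging these with seven zero matrices shows that $A/32$ is a submatrix of a product $U$ of $O(rk)$ stages of width $W=q^{O(r)}$.

Constrain the coordinates of $u$ that hold $p$ to $[0,1]$, and the others to zero. Constrain $v$ to zero on the rows of $A$, and to $[-W,W]$ elsewhere. Let $b(s)$ be $c(s)/32$, padded with zeros. After minimizing over $v$, the cost \eqref{eq:box} is $2^{-11}\Phi(p)$. A gap of $2^{-27}/\ell$ therefore implies $\Phi(p)\le\frac{69}{64}\rho^2$. Finally, $\|b(s)\|\le1$ and all minimizers have norm $O(\sqrt\ell)$.
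\end{proof}

\section{Proofs}\label{app:proofs}

The following result answers the constant-error form of a question of \citet{ak}. We use it only in part (b) of the next lemma.

\begin{theorem}[\citealp{openai}]\label{thm:synth}
For every $r$ there is a quantum circuit with $\mathrm{poly}(r)$ qubits, gates from $\{H,T,T^\dagger,\mathrm{CNOT}\}$ and calls to a Boolean oracle, with the following property. For every $r$-qubit unitary $V$, some choice of the oracle makes the channel of the circuit differ from the channel of $V$ by at most $\frac12$ in the full diamond norm.
\end{theorem}

\begin{lemma}\label{lem:factor}
Let $D\in\R^{n\times m}$ with $\|D\|\le1$, let $0<\varepsilon\le\frac12$, and let $\Gamma=\max(n,m,1/\varepsilon)$. There are a power of four $\gamma$ and a butterfly block $C$ with $\|D/\gamma-C\|\le\varepsilon$, with the following parameters.
\begin{enumerate}
\item[(a)] If $D$ has at most $\Delta$ nonzero entries per row and column, then $\gamma\le4\Delta$, the depth is $O(\log\Gamma)$ and the width is $\Gamma^{O(1)}$.
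\item[(b)] In general $\gamma=4$, and the depth and the logarithm of the width are polynomial in $\log\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take $\Delta\le\gamma<4\Delta$. By K\H{o}nig's edge-coloring theorem, $D/\gamma$ is an average of $\gamma$ partial permutation matrices with weights in $[-1,1]$. Round the weights to multiples of $4^{-j}$, where $4^{-j}\in(\varepsilon/4,\varepsilon]$. Each rounded matrix is an average of $4^j$ signed partial permutations, and these are blocks of depth one.

(b) We first find a block $C_0$ with $\|D-C_0\|\le\frac34$. The contraction $D$ is a submatrix of an orthogonal matrix $O$ of size $2^{r-1}=O(\Gamma)$. The reflection $\Sigma=\left(\begin{smallmatrix}0&O\tran\\O&0\end{smallmatrix}\right)$ has trace zero. Hence $\Sigma=V^\dagger ZV$ for a unitary $V$, where $Z=\mathrm{diag}(I,-I)$.

Let $\mathcal W$ be the circuit given by Theorem~\ref{thm:synth} for $V$. The adjoint of its channel maps $Z$ to the submatrix of $\mathcal W^\dagger(Z\otimes I)\mathcal W$ in which the ancillas are zero. By duality, this submatrix is within $\frac12$ of $\Sigma$ in operator norm, and so is its real part. Separate the real and imaginary parts of all coordinates. The product becomes a real orthogonal matrix $U_+$ with $\mathrm{poly}(r)$ factors. Up to signed permutations, each factor is a direct sum of copies of $I_2$ and $H_2$.

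Now replace every $H_2$ by $H_2\otimes H_2=H_4$, and tensor everything else with $I_2$. This is a catalytic embedding in the sense of \citet{amy}, and it yields a product of stages. On the $+1$ eigenvector of $H_2$ in the new factor, this product acts as $U_+$. On the $-1$ eigenvector it acts as another orthogonal matrix $U_-$. So it has the submatrix $cU_++(1-c)U_-$, where $c=\cos^2(\pi/8)$. Restricting to the rows and columns of $D$ gives a block $C_0$ with error at most $c/2+2(1-c)<\frac34$.

Write $D=C_0+\frac34D'$ with $\|D'\|\le1$. Then $D/4$ is the average of $C_0$ and three copies of $D'/4$. Recurse $j=O(\log(1/\varepsilon))$ times and replace the last remainder by zero. This adds $2j$ to the depth and multiplies the width by $4^j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Rescale $x,z,\lambda$ so that $R=1$. Let $z^\pm$ denote positive and negative parts. Put $\xi=x-x_0$ and $A=[D,-D]$. Let $u=(u',u'')$ range over the box
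\[
-\min(z_0^+,1)\le u'\le1,\qquad-\min(z_0^-,1)\le u''\le1,
\]
and decode it as $z(u)=z_0+u'-u''$. On this box $\|z(u)\|_1\le\|z_0\|_1+\langle\mathbf 1,u\rangle$. Expanding the square gives
\[
F_x(z(u))\ \le\ G_x(u):=\tfrac12\|\xi-Au\|^2+\langle g,u\rangle+c_x,\qquad g=\lambda\mathbf 1-A\tran(x_0-Dz_0),
\]
for a constant $c_x$. Equality holds at $u^*=((z^*)^+-z_0^+,\ (z^*)^--z_0^-)$, which lies in the box and has norm at most one. Hence $\min G_x=\min F_x$.

Let $\eta$ be a power of two with $\varepsilon/12<\eta^2\le\varepsilon/3$. Lemma~\ref{lem:factor} gives $\tilde D=\gamma C$ with $\|D-\tilde D\|\le c\eta^2/m$, for any small constant $c$. Put $\tilde A=[\tilde D,-\tilde D]$ and
\[
\Phi_x(u)=\tfrac12\|\xi-\tilde Au\|^2+\tfrac12\|\eta u+g/\eta\|^2 .
\]
On the box $\|u\|^2\le2m$, and $\|\xi\|\le1$. So, up to an additive constant, $\Phi_x$ is uniformly within $\eta^2$ of $G_x+\frac{\eta^2}2\|u\|^2$. Comparing with $u^*$ shows that the minimizer of $\Phi_x$ has squared norm at most $5$, and that
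\[
\gap_x(z(u))\le\Phi_x(u)-\min\Phi_x+3\eta^2 .
\]

The matrix $\frac1{4\gamma}\binom{\tilde A}{\eta I}$ is the average of zero and of padded copies of $C$, $-C$ and $(\eta/\gamma)I$. It is thus a submatrix of a product $U$ of $L$ stages of width $W$, where $L$ and $W$ obey the bounds of Lemma~\ref{lem:factor}. Constrain the other inputs of $U$ to zero. Constrain $v$ to zero on the rows of the submatrix, and to $[-2m,2m]$ elsewhere. Let $b$ be $(\xi,-g/\eta)/(4\gamma)$, padded with zeros. After minimizing over $v$, the cost \eqref{eq:box} is $\Phi_x/(4\gamma)^2$. Since $g$ does not depend on $x$, the inputs $b$ form a set of radius $O(1)$.

Apply Proposition~\ref{prop:wire} to obtain a box problem for $H_d$, where $d=(LW)^{O(1)}$ is a power of four. Then apply Proposition~\ref{prop:control} to obtain a Lasso for $\DD_N$, where $N=t^2d$. The sparsity is $2dt=2\sqrt{dN}$, which is at most $N^{1/2+\delta}$ for a suitable $t=d^{O(1)}$. The total loss is $O(\gamma^2L)$.
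\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:circuit}]
Compose Propositions~\ref{prop:circuit}, \ref{prop:wire} and \ref{prop:control}, choosing $t$ as in the previous proof. With $L=O(\log^2S)$, the squared radius is $O(\ell L)$ and the tolerated gap is $\Omega(1/(\ell L))$. This gives $K_0=O(\ell L)=O(T\log^4S)$.

All Walsh matrices involved have a size that is a power of four. We can take $M$ and $\lambda$ to be powers of two bounded by a polynomial in $N$. So all coefficients of the input map and of the decoder are dyadic, with $O(\log N)$ bits. The input is an affine function of parities of $s$. The output is read with two ReLU layers, a linear form and one comparison. Parity, multiplication, iterated addition and comparison all have circuits of polynomial size and logarithmic depth.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cyclic}]
Let $\zeta$ be the Fej\'er mean of degree $(Q-1)/2$ of the square wave $\mathrm{sign}(\cos(\cdot))$. It is bounded by one and has only odd frequencies. The coefficients of the square wave are $O(1/|k|)$, so the mean square of $\zeta$ is $\mu=1-O(\log Q/Q)$. For $a\in\mathbb Z/Q^r\mathbb Z$ and $p\in\F_2^r$, define the Riesz products
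\[
J(a,p)=\Big(\frac2Q\Big)^{r/2}\prod_{i=1}^r\frac{1+(-1)^{p_i}\zeta_i(a)}2,\qquad\zeta_i(a)=\zeta\big(2\pi Q^{i-1}a/Q^r\big).
\]
Identify a Walsh frequency with a set $T\subset\{1,\dots,r\}$. Then $Jh_T=Q^{-r/2}\prod_{i\in T}\zeta_i$. Balanced base-$Q$ expansions are unique. So this vector has squared norm $\mu^{|T|}$, and its frequencies have odd digits exactly on $T$.

It follows that $P'J=JP$, and that $J\tran J$ is diagonal in the Walsh basis with entries in $[1-O(\theta),1]$. Moreover $J\ge0$, its row sums are $(2/Q)^{r/2}$, and its column sums are $(Q/2)^{r/2}$. Hence neither $J$ nor $J\tran$ increases the $\ell_1$ term of the cost.

Put $E=J(J\tran J)^{-1}$. The first inequality follows from $x-PJ\tran z'=J\tran(Ex-P'z')$. The second follows from
\[
Ex-P'Jz^*=J\big((J\tran J)^{-1}x-Pz^*\big)
\]
and $\|x-Pz^*\|\le\|x\|$.
\end{proof}

\end{document}
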